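\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\tr{\mathrm{tr}\,}
\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}

\begin{document}

\title{\bf Sharp minimax estimation of the precision matrix for graphical Gaussian models with edge and vertex symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf ABSTRACT}: We consider the estimation of the precision matrix from $n$ observations of a centred coloured graphical Gaussian (RCON) model. The coloured graph is known and has $d$ colour classes, and the loss is twice the Kullback--Leibler divergence from the true to the fitted distribution. No assumption is made on the graph, its number of vertices or the eigenvalues of the precision matrix.

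We show that the minimax risk is $(1+o(1))\,d/n$ as soon as $n/(\sqrt d\,\log^2(ed))\to\infty$. In this range the mode of the coloured $G$-Wishart posterior under the flat prior, which is the maximum likelihood estimate, is asymptotically minimax. The posterior mean is asymptotically within a factor $3+2\sqrt2$ of the minimax risk, and on some stars it loses a factor of at least 2. The lower bound $d\log(1+1/n)$ holds for every coloured graph and every $n$. The order $\sqrt d$ cannot be lowered in general.

The same method gives the logarithm of the coloured $G$-Wishart normalizing constant up to $o(d)$, for every coloured graph, when the shape parameter is large compared with $\sqrt d\,\log(ed)$.

\section{Introduction}

Let $G$ be an undirected graph on $p$ vertices whose vertices and edges are partitioned into colour classes, $d$ classes in all. The RCON model of H{\o}jsgaard and Lauritzen [2008] consists of the distributions $N(0,K^{-1})$ such that $K$ vanishes at the missing edges and is constant on each class. The precision matrix $K$ thus ranges over the cone $P_L$ of positive definite elements of a linear space $L$ of dimension $d$. Symmetries are imposed so that $K$ can be estimated from few observations. It is then natural to ask how well this can be done, and from how few.

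Massam, Li and Gao [2015] proposed to estimate $K$ with the conjugate prior of Diaconis and Ylvisaker [1979], which they called the coloured $G$-Wishart. They computed its normalizing constant for some trees and stars and for two small graphs, and they assessed the posterior mean by simulation. Exact constants have since been found for larger classes of decomposable graphs by Graczyk et al.\ [2022] and Chojecki et al.\ [2026]. For other graphs one uses simulation or, as Lenkoski and Dobra [2011] do in the uncoloured case, the Laplace approximation.

Less is known about the risk. For the complete uncoloured graph, minimax estimation goes back to James and Stein [1961] and relies on a transitive group, which most coloured graphs do not have. General likelihood theory, as in Portnoy [1988] or Ostrovskii and Bach [2021], requires $n$ to be at least of order $d$. Devroye, Mehrabian and Reddad [2020] found the minimax rate $\min(1,\sqrt{d/n})$ in total variation for uncoloured graphs, which is of constant order when $n<d$. Yet the maximum likelihood estimate exists almost surely as soon as $n\ge\sqrt{2d}$; see Uhler [2012] and Bernstein, Gortler and Theran [2023] on existence. Our main result covers nearly all of the range between $\sqrt d$ and $d$. For the loss
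\[
\ell(\tilde K,K)=\tr(\tilde KK^{-1})-\log\det(\tilde KK^{-1})-p,
\]
we prove that
\[
d\log\Big(1+\frac1n\Big)\le\inf_{\tilde K}\sup_{K\in P_L}\E_K\,\ell(\tilde K,K)\le(1+\epsilon)\frac dn .
\]
The first inequality holds for all $n$. The second holds for $n\ge C_\epsilon\sqrt d\,\log^2(ed)$, where $C_\epsilon$ depends only on $\epsilon$. To first order, therefore, the minimax risk depends on the coloured graph only through its number of colours.

The difficulty is that the log-likelihood is not approximately quadratic when $n\ll d$. For a star with $m\gg n$ leaves and $K=I$, the maximum likelihood estimate can have an eigenvalue of order $m/n$. We isolate a subspace of dimension at most $\sqrt d$ which plays the role of the centre of the star. We then expand the log-likelihood at a covariance matrix which has the right projection on $L$ but which, in general, lies outside the model. The freedom to change a matrix without changing its projection is the subject of Remarks 1 and 2 in Massam, Li and Gao [2015]. Here we optimize over it.

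Section 2 fixes the notation. In Section 3 we prove two lemmas on Gaussian matrices and deduce the approximation of the normalizing constant. The minimax results are stated in Section 4 and proved in the Appendices. Section 5 treats the complete graph and two coloured stars.

\section{Preliminaries}

Throughout, $L$ is any $d$-dimensional space of symmetric $p\times p$ matrices which contains a positive definite matrix. This includes all RCON models. We write $\<A,B\>=\tr A^TB$, $\|A\|_F$ for the corresponding norm and $\|A\|$ for the operator norm. Lebesgue measure on $L$ and the orthogonal projection $\pi$ on $L$ refer to this inner product. The letters $c,C$ denote positive absolute constants which may change from line to line.

The open dual cone of $P_L$ is $P_L^*=\{\pi\Sigma:\Sigma\succ0\}$, and its closure is $\{\pi\Sigma:\Sigma\succeq0\}$. For $\delta>2$ and $\pi D\in P_L^*$, the coloured $G$-Wishart has normalizing constant
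\[
I_L(\delta,D)=\int_{P_L}(\det K)^{(\delta-2)/2}\exp\{-\tfrac12\<K,D\>\}\,dK .
\]
Its density is proportional to $e^{-\phi}$ with $\phi$ convex, and it vanishes on the boundary. If $K_*$ is its mode, convexity and integration by parts give the standard bound (see Fradelizi [1997])
\begin{equation}\label{lc}
\phi(\E K)-\phi(K_*)\le\E\phi(K)-\phi(K_*)\le\E\<\nabla\phi(K),K-K_*\>=d .
\end{equation}

Let $X$ be the $p\times n$ data matrix and $S=XX^T/n$. If $n\ge\sqrt{2d}$, then $\pi S\in P_L^*$ almost surely. Indeed, by Barvinok [1995] and Pataki [1998], each point of $P_L^*$ is the projection of a positive semidefinite matrix of rank $j$ with $j(j+1)/2\le d$. By Sard's theorem the polynomial map $X\mapsto\pi(XX^T)$ is then a submersion somewhere, and hence almost everywhere.

Put $\Phi(K)=\tr K-\log\det K-p$ for $K\succ0$, and $\Phi(K)=\infty$ otherwise, so that $\ell(\tilde K,K)=\Phi(K^{-1/2}\tilde KK^{-1/2})$. We will use the inequalities
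\begin{gather}
\<K-I,I-\Sigma\>\le\Phi(K)+\Phi(\Sigma),\label{fen}\\
\Phi(I+A)\le\frac{\|A\|_F^2}{2(1-\|A\|)}\quad(\|A\|<1),\qquad \|K-I\|_F\le\sqrt{2\Phi(K)}+2\Phi(K),\label{quad}\\
\<K-I,A\>\le u\,\Phi(K)+\|A\|_F^2/u\quad(\|A\|\le u/2).\label{small}
\end{gather}
The first is $\Phi(\Sigma^{1/2}K\Sigma^{1/2})\ge0$. The second line follows from $a-\log(1+a)=\int_0^ax(1+x)^{-1}dx$. The third follows from the other two with $\Sigma=I-A/u$.

A centred Gaussian symmetric matrix $Y$ will be called \emph{$\sigma$-Gaussian} if $\mathrm{Var}\<A,Y\>\le\sigma^2\|A\|_F^2$ for all $A$. We recall three facts. For the second, and for the standard bounds on nets, quadratic forms and Wishart matrices used below, see Vershynin [2018].

\medskip
\noindent$(G_1)$ The expectation of a convex function of a centred Gaussian vector increases with the covariance.

\noindent$(G_2)$ An $a$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{u(f-\E f)}\le e^{u^2a^2/2}$.

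\noindent$(G_3)$ Let $W$ be a centred Gaussian matrix with $\|\E WW^T\|\le v$, $\|\E W^TW\|\le v$ and $\E\|W\|_F^2\le dv$. Then $\E\|W\|^2\le Cv\log(ed)$.
\medskip

\noindent To obtain $(G_3)$, apply the matrix Khintchine inequality $\E\tr W^{2j}\le(2j-1)^j\tr(\E W^2)^j$ (see Tropp [2018]) to the symmetric dilation of $W$, with $j=\lceil\log(ed)\rceil$.

\section{The coloured $G$-Wishart distribution: the normalizing constant}

\subsection{Two lemmas on Gaussian matrices}

Let $V$ be a space of symmetric matrices with orthonormal basis $A_1,\ldots,A_d$, and let $M=\sum_aA_a^2$. Given $0<\gamma\le1$, let $P$ be the spectral projection of $M$ for the eigenvalues larger than $\sqrt d/\gamma$, and let $Q=I-P$. Since $\tr M=d$, the rank $k$ of $P$ is at most $\gamma\sqrt d$.

For a $p\times j$ matrix $X$, let $\Gamma(X)$ be the operator $A\mapsto QAX$ on $V$. Its norm is a convex 1-Lipschitz function of $X$. If $X$ is standard Gaussian, then $\E\Gamma^*\Gamma\preceq j\,\mathrm{Id}$, and $\E\Gamma\Gamma^*$ is left multiplication by $QMQ$. So by $(G_3)$,
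\begin{equation}\label{gam}
\E\|\Gamma(X)\|^2\le C\max(j,\sqrt d/\gamma)\log(ed).
\end{equation}

For a $\sigma$-Gaussian $Y$ with values in $V$, write
\[
\kappa^2=\sigma^2\sqrt d\,\log(ed),\qquad Y_0=PYP+QYQ,\qquad R=QYP .
\]
We have $\E Y^2\preceq\sigma^2M$, $\E(QYQ)^2\preceq Q(\E Y^2)Q$ and $\E(PYP)^2\preceq\sigma^2kP$. Hence, again by $(G_3)$,
\begin{equation}\label{y0}
\E\|Y_0\|^2\le C\kappa^2/\gamma .
\end{equation}
The same argument gives \eqref{y0} when $P$ is defined from $\sigma^{-2}\E Y^2$ instead of $M$.

When $I\in V$ and $t>0$, we define
\[
h_t(Z)=\max\<K-I,Z\>,\qquad m_t(Z)=\max\{\<K-I,Z\>-\Phi(K)\},
\]
where both maxima are over $\{K\in V:\Phi(K)\le t\}$. Both functions are nonnegative and convex, and they depend only on the projection of $Z$ on $V$. The function $h_t$ is sublinear.

\begin{lemma}\label{upper}
Suppose that $I\in V$, and let $\xi$ be standard Gaussian in $V$. For all $t>0$,
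\begin{equation}\label{width}
\E h_t(\xi)\le C\big(\sqrt{td}+t\,d^{1/4}\log^{1/2}(ed)\big).
\end{equation}
Moreover, there is an absolute $\kappa_0>0$ such that every $\sigma$-Gaussian $Y$ in $V$ with $\kappa\le\kappa_0$ satisfies
\begin{equation}\label{sharp}
\E m_t(Y)\le\tfrac12\E\|Y\|_F^2+C\sqrt\kappa\,(t+\sigma^2d).
\end{equation}
\end{lemma}

\begin{proof}
Take $\gamma=1$, $\eta=\sqrt\kappa\le1/2$ and $w=\E h_t(\xi)<\infty$. By \eqref{y0}, the event $\Omega=\{\|Y_0\|\le\eta\}$ has probability at least $1-C\kappa$. On $\Omega$, consider
\[
\Sigma=I-Y+(1-\eta)^{-1}RR^T .
\]
The Schur complement of its $P$ block is at least $Q-QYQ$. Thus $\Sigma\succ0$ and $\det\Sigma\ge\det(I-Y_0)$. By \eqref{quad},
\[
\Phi(\Sigma)\le\Phi(I-Y_0)+\frac{\|R\|_F^2}{1-\eta}\le\frac{\|Y\|_F^2}{2(1-\eta)} .
\]
Inequality \eqref{fen} now gives
\begin{equation}\label{key}
m_t(Y)\le(1-\eta)^{-1}\big\{\tfrac12\|Y\|_F^2+h_t(RR^T)\big\}\quad\text{on }\Omega .
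\end{equation}

Off $\Omega$ we use $m_t\le h_t$. The Lipschitz constant of $h_t$ is $\max\|K-I\|_F$. It is at most $\sqrt{2\pi}\,w$, because $h_t(\xi)\ge\<K-I,\xi\>_+$. By $(G_1)$ and $(G_2)$ we get $\E h_t(Y)^2\le C\sigma^2w^2$, so the contribution of $\Omega^c$ to $\E m_t(Y)$ is at most $C\sqrt\kappa\,\sigma w$.

It remains to bound $\E h_t(RR^T)$. The matrix $\E RR^T$ has norm at most $\kappa^2$ and trace at most $\sigma^2d$. By \eqref{small} with $u=\kappa$, we have $h_t(\E RR^T)\le\kappa(t+\sigma^2d)$. Let $R'$ be an independent copy of $R$. Jensen's inequality and a rotation of the pair $(R,R')$ give
\[
\E h_t(RR^T-\E RR^T)\le\E h_t(RR^T-R'R'^T)=\E h_t(RR'^T+R'R^T).
\]
Given $R'$, the variable $\<A,RR'^T+R'R^T\>=2\<QAR',Y\>$ is Gaussian, and for $A\in V$ its variance is at most $4\sigma^2\|\Gamma(R')\|^2\|A\|_F^2$. Viewed as a $p\times k$ matrix, $R'$ has covariance at most $\sigma^2\mathrm{Id}$. So $\E\|\Gamma(R')\|\le C\kappa$ by $(G_1)$ and \eqref{gam}. By $(G_1)$ again, the last display is at most $C\kappa\sigma w$. Altogether,
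\begin{equation}\label{self}
\E m_t(Y)\le\tfrac12\E\|Y\|_F^2+C\sqrt\kappa\,(t+\sigma^2d+\sigma w).
\end{equation}

Apply this to $Y=\sigma\xi$ and note that $\sigma w\le t+\E m_t(\sigma\xi)$. For $\kappa_0$ small enough, the term in $w$ on the right can be absorbed, and $\sigma w\le C(t+\sigma^2d)$. Substituting this in \eqref{self} gives \eqref{sharp}. Choosing the largest $\sigma$ with $\sigma^2d\le t$ and $\kappa\le\kappa_0$ gives \eqref{width}.
\end{proof}

The second lemma goes in the opposite direction. The matrix $I+Y$ can be far from positive definite, but adding $\E Y^2$ repairs this at the right cost.

\begin{lemma}\label{lower}
Let $Y$ be $\sigma$-Gaussian in a space of dimension $d$, with $\kappa$ smaller than a suitable absolute constant. Put $N=\E Y^2$, $\eta=\kappa^{1/3}$ and $\alpha=1-\eta$. There is an event $\Omega$, invariant under $Y\mapsto-Y$, such that $\Pr(\Omega^c)\le C\eta$ and
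\[
\E\big[\Phi(I+N+\alpha Y)\,{\bf1}_\Omega\big]\le\tfrac12\E\|Y\|_F^2+C\eta\,\sigma^2d .
\]
\end{lemma}

\begin{proof}
Define $P$ from $\sigma^{-2}N$, with $\gamma=\eta^2$. Then $P$ commutes with $N$, and
\[
\|QNQ\|\le\eta^4,\qquad\|QNQ\|_F^2\le\eta^4\sigma^2d,\qquad\E\|PYP\|_F^2\le\sigma^2k^2\le\eta^4\sigma^2d .
\]
Below, each diagonal block is viewed as a matrix on the range of $P$ or of $Q$. If $k=0$ the $P$ block is absent.

Put $b=\sigma^2k/\eta^3$, so that $b\le\eta^5$ and $bk\le\eta\sigma^2d$. Let $\tilde R=R(\E R^TR+bI)^{-1/2}$. For a unit vector $x$, the Gaussian vector $\tilde Rx$ has a covariance of trace at most 1 and norm at most $\eta^3/k$. Bernstein's inequality and a $1/4$-net of the sphere give
\[
\Pr\big(\|\tilde R^T\tilde R-\E\tilde R^T\tilde R\|>\eta\big)\le2\cdot9^ke^{-ck/\eta}\le C\eta .
\]
With \eqref{y0}, this shows that the event
\[
\Omega=\{\|Y_0\|\le\eta,\ \ R^TR\preceq(1+\eta)(\E R^TR+bI)\}
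\]
has probability at least $1-C\eta$.

On $\Omega$, the $Q$ block $K_Q=I+QNQ+\alpha QYQ$ of $K=I+N+\alpha Y$ is at least $\alpha I$. Since $PNP\succeq\E R^TR$, the Schur complement of $K_Q$ is at least
\[
I+PNP+\alpha PYP-\alpha R^TR\succeq(1-b)I+\alpha PYP .
\]
Therefore $K\succ0$ and
\[
\Phi(K)\le\Phi(K_Q)+\Phi(I+\alpha PYP)+\tr PNP+Cbk .
\]
Bound the first two terms by \eqref{quad} and take expectations. Since $\tr PNP=\E\|PYP\|_F^2+\E\|R\|_F^2$, the result is at most $\frac12\E\|QYQ\|_F^2+\E\|R\|_F^2+C\eta\sigma^2d$.
\end{proof}

\subsection{The Laplace approximation at the best completion}

For $\Sigma\succ0$, let $L_\Sigma=\Sigma^{1/2}L\Sigma^{1/2}$, and let $H_\Sigma$ be the operator $A\mapsto\pi(\Sigma A\Sigma)$ on $L$. With $s=(\delta-2)/2$, define
\[
\Psi(\Sigma)=\frac d2\log\frac{2\pi}s-sp-s\log\det\Sigma-\frac12\log\det H_\Sigma .
\]
Call $\Sigma\succ0$ a \emph{completion} if $\pi\Sigma=\pi D/(\delta-2)$. The inverse of the mode is a completion, and the value of $\Psi$ there is the usual Laplace approximation of $\log I_L(\delta,D)$.

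\begin{theorem}\label{const}
For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, with the following property. For every $L$, every $D$ with $\pi D\in P_L^*$ and every $\delta\ge C_\epsilon\sqrt d\,\log(ed)$, the function $\Psi$ is strictly convex and
\[
\big|\log I_L(\delta,D)-\min\Psi(\Sigma)\big|\le\epsilon d,
\]
where the minimum is over all completions.
\end{theorem}

\begin{proof}
The completions form a bounded set, and $\Psi\to\infty$ at its relative boundary, so the minimum is attained. Let $(A_a)$ be an orthonormal basis of $L_\Sigma$ and $N=s^{-1}\sum_aA_a^2$. In the direction $\Sigma^{1/2}B\Sigma^{1/2}$, the first derivative of $\Psi$ is $-s\<I+N,B\>$. The second is at least
\[
s\|B\|_F^2-\sum_a\tr(BA_aBA_a)\ge(s-\sqrt d)\|B\|_F^2,
\]
because $A\mapsto BAB$ has Hilbert--Schmidt norm at most $\|B\|_F^2$. This proves convexity. It also shows that $I+N\in L_\Sigma$ at the minimizer $\Sigma$, which we now fix.

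The change of variable $K\mapsto\Sigma^{1/2}K\Sigma^{1/2}$ gives
\[
\log I_L(\delta,D)=\Psi(\Sigma)+\log J,\qquad J=\Big(\frac s{2\pi}\Big)^{d/2}\int_{L_\Sigma}e^{-s\Phi(K)}dK .
\]
Let $Y$ be centred Gaussian in $L_\Sigma$ with covariance $s^{-1}\mathrm{Id}$. Then $\E Y^2=N$, and $\kappa$ is as small as we wish when $C_\epsilon$ is large.

For the lower bound, substitute $K=I+N+\alpha y$ to get
\[
J=\alpha^d\,\E\exp\{\tfrac s2\|Y\|_F^2-s\Phi(I+N+\alpha Y)\}.
\]
Restrict to the event of Lemma \ref{lower} and apply Jensen's inequality. Since $\E\|Y\|_F^4\le3(d/s)^2$, we obtain $\log J\ge-C\sqrt\eta\,d$.

For the upper bound, note that $\min_{L_\Sigma}\Phi\le\tr N=d/s$. Take $t=\kappa^{-1/4}d/s$. By \eqref{lc} and Markov's inequality, the set $\{\Phi\le t\}$ carries a fraction at least $1-2\kappa^{1/4}$ of $J$. The dual form of the transportation inequality of Talagrand [1996] (see Bobkov and G\"otze [1999]) implies that, for $\phi$ convex on $\R^d$ with bounded domain and $\xi$ standard Gaussian,
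\[
\log\Big\{(2\pi)^{-d/2}\int e^{-\phi}\Big\}\le\E\sup_x\{\<x,\xi\>-\phi(x)\}-\frac d2 .
\]
Apply this to $\phi(x)=s\Phi(x/\sqrt s)$ restricted to $\{\phi\le st\}$. The right side is at most $s\,\E m_t(Y)-d/2$, where $m_t$ is computed in $V=L_\Sigma+\R I$. By \eqref{sharp}, $\log J\le C\kappa^{1/4}d$.
\end{proof}

\section{The minimax risk}

\subsection{The risk of the posterior mode and of the posterior mean}

We use the flat prior on $P_L$, that is, the limit $\delta=2$, $D=0$ of the conjugate family. For $n\ge\sqrt{2d}$ the posterior is almost surely proper, and it is the coloured $G$-Wishart with parameters $n+2$ and $nS$. Let $\hat K$ be its mode, which is the maximum likelihood estimate, and let $\bar K$ be its mean.

\begin{theorem}\label{risk}
For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that for every $p$, every $L$ and every $n\ge C_\epsilon\sqrt d\,\log^2(ed)$,
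\[
\sup_{K\in P_L}\E_K\,\ell(\hat K,K)\le(1+\epsilon)\frac dn,\qquad
\sup_{K\in P_L}\E_K\,\ell(\bar K,K)\le(3+2\sqrt2+\epsilon)\frac dn .
\]
\end{theorem}

The proof is given in Appendix 1.

\subsection{A lower bound for all sample sizes}

When $n\ll d$, the cone may be too narrow around a given $K$ to support a local lower bound of order $d/n$. We therefore go to its boundary, where every model has a regression structure.

\begin{proposition}\label{degen}
There is a nonzero positive semidefinite $F\in L$ with the following property. Make a congruence such that $F=\mathrm{diag}(I_a,0)$, split matrices into blocks accordingly, and put
\[
L_1=\{A_{22}:A\in L\},\qquad{\cal B}=\{A_{12}:A\in L,\ A_{22}=0\}.
\]
Then $d=1+\dim{\cal B}+\dim L_1$, and $B^TB\in L_1$ for all $B\in{\cal B}$.
\end{proposition}

Conditions of the form $B^TB\in L_1$ are what make the normalizing constant explicit in Ishi [2016] and Chojecki et al.\ [2026]. The proposition implies that every model has a limit of this kind. Rescaling a cone at a boundary point is a classical device, see Benz\'ecri [1960].

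\begin{theorem}\label{lb}
For every $L$, every $n\ge1$ and every estimate $\tilde K$ with positive definite values, in $L$ or not,
\[
\sup_{K\in P_L}\E_K\,\ell(\tilde K,K)\ge d\log\Big(1+\frac1n\Big).
\]
\end{theorem}

Both results are proved in Appendix 2. By Theorems \ref{risk} and \ref{lb}, along any sequence of models with $n/(\sqrt d\,\log^2(ed))\to\infty$, the minimax risk is $(1+o(1))d/n$ and $\hat K$ is asymptotically minimax.

\section{Some special cases}

\subsection{The complete graph}

If all vertices and edges of the complete graph have different colours, then $d=p(p+1)/2$. The proof of Theorem \ref{lb}, with $a=1$ and $\dim{\cal B}=p-1$, shows that the minimax risk is infinite for $n<p-1$. So the order $\sqrt d$ in Theorem \ref{risk} cannot be lowered.

\subsection{The star with its leaves in one colour class}

Consider the star of Figure 1(b) in Massam, Li and Gao [2015], with $m$ leaves, so that $d=m+2$. Let $u$ be the marginal precision of the centre, $\beta\in\R^m$ the regression coefficients of the leaves on the centre, and $v$ their residual precision. With $\varphi(x)=x-1-\log x$, we have
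\[
\Phi(K)=\varphi(u)+m\varphi(v)+v\|\beta\|^2,\qquad dK\propto v^m\,du\,d\beta\,dv .
\]
Let the true value be $I$. Let $W\sim\chi^2_n$ be the sum of squares at the centre and $\hat\beta$ the least squares estimate. The residual sum of squares $W'\sim\chi^2_{m(n-1)}$ is independent of both. The posterior is normal--gamma, and the parameters of $\bar K$ are
\[
u=(n+m+2)/W,\qquad\beta=\hat\beta,\qquad v=(nm+m+2)/W' .
\]
By Jensen's inequality the risk of $\bar K$ is at least $\varphi\big((n+m+2)/(n-2)\big)+m/n$. When $n\to\infty$ and $n/m\to0$, this is $(2+o(1))d/n$. The posterior mean is therefore not asymptotically minimax in general.

\subsection{The star with all vertices in one colour class}

Now give the centre the colour of the leaves, so that $d=m+1$, and take $D=(\delta-2)I$ with $s\ge2$. The usual Laplace approximation is $\Psi(I)$. Another completion is $\Sigma=\mathrm{diag}(x,y,\ldots,y)$, with $x=1+m/s$ and $y=1-1/s$. The operator $H_\Sigma$ has $m$ eigenvalues equal to $xy$, and the last one is at least 1. Hence
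\[
\Psi(\Sigma)\le\Psi(I)-\frac m2\log\Big(1+\frac ms\Big)+Cm .
\]
By Theorem \ref{const}, for $\sqrt d\,\log d\ll\delta\ll d$ the usual approximation overestimates $\log I_L$ by at least $(\frac12+o(1))\,d\log(d/\delta)$. The minimization over completions cannot be omitted.

\medskip
{\it Remark 1.} No fixed proper prior of the conjugate family can replace the flat prior in Theorem \ref{risk}. Under $tK$ with $t\to\infty$, its posterior mode and mean stay bounded and the loss tends to infinity.

{\it Remark 2.} We do not know whether the logarithmic factors in Theorems \ref{const} and \ref{risk} are needed. Nor do we know the best constant for the posterior mean, which lies between 2 and $3+2\sqrt2$.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}
\setcounter{lemma}{0}

\section*{Appendix 1}
\subsection*{Proof of Theorem \ref{risk}}

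The estimates are equivariant and the loss is invariant under congruence. Replacing $L$ by $K^{-1/2}LK^{-1/2}$, we may assume that the true value is $I\in L$. It is enough to consider an arbitrary sequence of such models and of sample sizes with
\[
\varepsilon=\sqrt d\,\log^2(ed)/n\to0 .
\]
Put $r=d/n$, $\sigma^2=2/n$ and $Z=I-S$, and compute $h_t$ and $m_t$ in $V=L$. The log-likelihood ratio of $K$ against $I$ is $\frac n2g(K)$, where
\[
g(K)=\<K-I,Z\>-\Phi(K).
\]
Let $\tilde K$ denote either estimate. By \eqref{lc},
\begin{equation}\label{near}
g(\tilde K)\ge\max g-br,\qquad\text{with }b=0\text{ for }\hat K\text{ and }b=2\text{ for }\bar K .
\end{equation}

We first replace $Z$ by a Gaussian matrix. We use a martingale embedding, in the spirit of Eldan, Mikulincer and Zhai [2020].

\begin{lemma}\label{couple}
On an enlarged probability space there is a $\sigma$-Gaussian $Y$ in $L$ such that, for each fixed $T$,
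\[
h_{Tr}(Z-Y)+h_{Tr}(Y-Z)=o_P(r).
\]
Moreover, there is an absolute $C_0\ge4$ such that, for $\varepsilon$ smaller than an absolute constant and all $t\ge C_0r$,
\begin{equation}\label{tail}
\Pr\big(h_t(Z)\ge t/2\big)\le Ce^{-c\sqrt{nt}}+Ce^{-cn}.
\end{equation}
\end{lemma}

\begin{proof}
We use the following standard comparison. Let $W$ be a Brownian motion in $L$, and let $H_u$ be predictable operators with $\int_0^1\|H_u\|^2du\le v$. Then
\begin{equation}\label{dom}
\E f\Big(\int_0^1H_u\,dW_u\Big)\le\E f(\sqrt v\,\xi)\quad\text{for convex }f .
\end{equation}
To see this, add $\int_0^1(\|H_u\|^2\mathrm{Id}-H_uH_u^*)^{1/2}dW'_u+(v-\int_0^1\|H_u\|^2du)^{1/2}\xi'$ to the integral, where the Brownian motion $W'$ and the standard Gaussian $\xi'$ are independent of each other and of everything else. The added terms have conditional mean zero, and the exponential martingale shows that the sum is $N(0,v\,\mathrm{Id})$. Jensen's inequality gives \eqref{dom}.

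Define $P,Q,\Gamma$ from $V=L$ as in Section 3.1, with $\gamma=\sqrt\varepsilon$. Realize the data as $X=X_1$, where $X_u=PX+QB_u$ and $B$ is a $p\times n$ Brownian motion independent of $PX$. Put $\Gamma_u=\Gamma(X_u)$ and $\Delta=P(S-I)P$. By It\^o's formula,
\[
\pi Z=-\pi\Delta-\frac2n\int_0^1\Gamma_u^*\,dB_u=-\pi\Delta-\frac2n\int_0^1(\Gamma_u^*\Gamma_u)^{1/2}dW_u
\]
for a Brownian motion $W$ in $L$ on an enlarged space.

The operator $\Gamma_u^*\Gamma_u$ is a sum of $n$ independent positive operators $U_i$, one for each column of $X_u$. Their common mean $C_u\preceq\mathrm{Id}$ is given by $\<A,C_uA\>=\|QAP\|_F^2+u\|QAQ\|_F^2$. Define
\[
Y=-\frac2n\int_0^1(nC_u)^{1/2}dW_u .
\]
It is Gaussian with $\mathrm{Var}\<A,Y\>=\sigma^2(\|A\|_F^2-\|PAP\|_F^2)$ for $A\in L$, so it is $\sigma$-Gaussian.

By \eqref{gam}, $(G_1)$ and $(G_2)$, we have $\E\max_i\|U_i\|\le C(\gamma^{-1}\sqrt d\,\log(ed)+\log n)$. This is $o(n/\log(ed))$. Let $e_u=\E\|\Gamma_u^*\Gamma_u-nC_u\|$. As in Rudelson [1999], symmetrization and $(G_3)$ give
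\[
e_u\le C\log^{1/2}(ed)\,\E\Big\|\sum_iU_i^2\Big\|^{1/2}\le C\Big\{\log(ed)\,\E\max_i\|U_i\|\,(n+e_u)\Big\}^{1/2}.
\]
Thus $e_u=o(n)$, uniformly in $u$. The operators $H_u=(\Gamma_u^*\Gamma_u)^{1/2}-(nC_u)^{1/2}$ satisfy $\|H_u\|^2\le\|\Gamma_u^*\Gamma_u-nC_u\|$. So there is a deterministic $v=o(n)$ such that $\int_0^1\|H_u\|^2du<v$ with probability tending to one. Stop when this integral reaches $v$, and apply \eqref{dom} and \eqref{width}. This gives $h_{Tr}(\pm\frac2n\int_0^1H_u\,dW_u)=o_P(r)$.

For the remaining term, $\E\|\Delta\|_F^2=k(k+1)/n\le2\gamma^2r$, and
\begin{equation}\label{wish}
\Pr\big(\|\Delta\|>C\sqrt{(k+x)/n}\big)\le2e^{-x}\qquad(k+x\le n).
\end{equation}
Since $k/n\le\gamma^3$, we have $\|\Delta\|=o_P(\gamma)$. Then \eqref{small} with $u=\gamma$ gives $h_{Tr}(\pm\Delta)=o_P(r)$. This proves the first claim.

We turn to \eqref{tail}. For small $\varepsilon$ we have $\E\|\Gamma_u\|^2\le2n$, so $\E\exp(\|\Gamma_u\|^2/8)\le Ce^{n/2}$ by $(G_2)$. By Jensen's inequality in $u$, we get $\int_0^1\|\Gamma_u\|^2du<Cn$ outside an event of probability $e^{-n}$. After stopping, \eqref{dom} applied to $f=e^{xh_t}$ compares the martingale part of $\pi Z$ with $C\sigma\xi$. By \eqref{width}, $\E h_t(C\sigma\xi)\le t/8$ when $C_0$ is large and $\varepsilon$ is small. By \eqref{quad}, $h_t$ is $(\sqrt{2t}+2t)$-Lipschitz. So by $(G_2)$, the probability that $h_t$ of the martingale part reaches $t/4$ is at most $e^{-n}+e^{-cn\min(t,1)}$.

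Finally take $x=c\min(\sqrt{nt},n)$ in \eqref{wish}. Since $k\le\sqrt d\le\sqrt{nt/C_0}$, outside an event of probability $2e^{-x}$ we have $\|\Delta\|\le1/16$ and $\|\Delta\|_F^2\le k\|\Delta\|^2\le t/64$. Then $h_t(-\Delta)\le t/4$ by \eqref{small} with $u=1/8$. As $nt\ge1$, \eqref{tail} follows.
\end{proof}

\begin{lemma}\label{mom}
For $\varepsilon$ small enough, $\E\,\Phi(\tilde K)^2\le Cr^2$.
\end{lemma}

\begin{proof}
Suppose that $\Phi(\tilde K)>t\ge C_0r$. The function $g$ is concave, $g(I)=0$ and $g(\tilde K)\ge-2r$. So the segment from $I$ to $\tilde K$ contains a point with $\Phi=t$ and $g\ge-2r$, and hence $h_t(Z)\ge t/2$. By \eqref{tail},
\begin{equation}\label{tail2}
\Pr(\Phi(\tilde K)>t)\le Ce^{-c\sqrt{nt}}+Ce^{-cn}.
\end{equation}
Integrating gives $\E[\Phi(\tilde K)^2\,{\bf1}\{\Phi(\tilde K)\le n\}]\le Cr^2$. Also $\Pr(\Phi(\tilde K)>n)\le Ce^{-cn}$. Since $1/n\le r=o(n)$, the Cauchy--Schwarz inequality reduces the lemma to
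\begin{equation}\label{four}
\E\,\Phi(\tilde K)^4\le e^{C(1+r)}.
\end{equation}

We prove \eqref{four} by a prior mass argument, a familiar tool for posterior consistency. Let $n'=\lfloor n/4\rfloor$, and let $\mu$ be the law under $I$ of the maximum likelihood estimate $\hat K'$ from $n'$ observations. By \eqref{tail2} and congruence, there is $t_0\le Cr$ such that $\Pr_K(\ell(\hat K',K)\le t_0)\ge1/2$ for all $K\in P_L$. The Kullback--Leibler divergence from the law of this sample under $K$ to its law under $I$ is $\frac{n'}2\ell(I,K)$. The data processing inequality therefore gives
\[
\mu\{K':\ell(K',K)\le t_0\}\ge\tfrac14e^{-n'\ell(I,K)}\quad\text{for all }K\in P_L .
\]

Put $\rho=\ell(I,\hat K)$. Since $\pi\hat K^{-1}=\pi S$, we have $g(K')=\rho-\ell(K',\hat K)$ on $P_L$. Likelihood ratios have mean one, so
\[
1=\E\int e^{ng(K')/2}\mu(dK')\ge\tfrac14e^{-nt_0/2}\,\E e^{n\rho/4}.
\]
By Jensen's inequality, $\E e^{8\rho}\le e^{C(1+r)}$.

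Each eigenvalue $x$ of $\hat K$ satisfies $\log x\le\rho+1$ and $\varphi(x)\le\max(1,x)\varphi(1/x)$. Hence $\Phi(\hat K)\le\rho e^{\rho+1}\le e^{2\rho+1}$, which proves \eqref{four} for $\hat K$. For $\bar K$, put $A=\hat K^{-1/2}\bar K\hat K^{-1/2}-I$. Then $\Phi(I+A)\le2r$ by \eqref{near}, and by \eqref{quad},
\[
\Phi(\bar K)=\Phi(\hat K)+\Phi(I+A)+\<A,\hat K-I\>\le C(1+r)(1+\Phi(\hat K)).\qedhere
\]
\end{proof}

The next lemma produces the sharp constant. We bound $\E m_t(\lambda Y)$ from above and $\E m_t(Y)$ from below by expanding at the same, optimally chosen, covariance matrix.

\begin{lemma}\label{var}
Let $Y$ be $\sigma$-Gaussian in $L$. For fixed $\lambda>1$ and $T\ge1$, and $t=Tr$,
\[
\E m_t(\lambda Y)-\lambda\,\E m_t(Y)\le\lambda(\lambda-1)r+C\lambda T^{-1/2}r+o(r).
\]
\end{lemma}

\begin{proof}
Fix $0<\zeta<1/2$. For $\Sigma$ in the compact convex set $\{\Sigma\succeq\zeta I,\ \pi\Sigma=I\}$, put
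\[
B=H_\Sigma^{-1}Y\in L,\qquad Y_\Sigma=\Sigma^{1/2}B\Sigma^{1/2},\qquad q(\Sigma)=\tfrac12\E\<Y,H_\Sigma^{-1}Y\>=\tfrac12\E\|Y_\Sigma\|_F^2 .
\]
On this set $\Phi(\Sigma)=-\log\det\Sigma$. For $K\in L$ and $K'=\Sigma^{1/2}K\Sigma^{1/2}$, we have
\begin{equation}\label{white}
\tr K'=\tr K,\qquad\Phi(K')=\Phi(K)+\Phi(\Sigma),\qquad\<K',Y_\Sigma\>=\<K,Y\>.
\end{equation}
Since $\|K'\|_F\ge\zeta\|K\|_F$, the matrix $Y_\Sigma$ is $(\sigma/\zeta)$-Gaussian. Choose $\Sigma$ to minimize $\Phi(\Sigma)+q(\Sigma)$, and write $q=q(\Sigma)$. Comparison with $I$ gives $\Phi(\Sigma)+q\le r$.

Apply \eqref{sharp} to $\lambda Y_\Sigma$ in $L_\Sigma+\R I$, at level $t+r$. By \eqref{white}, and because $Y$ and $Y_\Sigma$ are centred,
\begin{equation}\label{up}
\E m_t(\lambda Y)\le\Phi(\Sigma)+\lambda^2q+o(r).
\end{equation}

The gradient of $-\log\det\Sigma+q(\Sigma)$ is $-\Sigma^{-1}-\E(B\Sigma B)$, and $I$ is strictly feasible. So there is a Lagrange multiplier $\Lambda\succeq0$ with $\Lambda\Sigma=\zeta\Lambda$ such that
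\[
K_0=\Sigma^{-1}+\E(B\Sigma B)+\Lambda\in L .
\]
By \eqref{white}, $\tr K_0=p+2q+\zeta\,\tr\Lambda$. On the other hand $\tr\Sigma=p$ implies $\tr\Sigma^{-1}\ge p$, so $\tr K_0\ge p+\tr\Lambda$. It follows that $\tr\Lambda\le4r$.

Let $\alpha$ and $\Omega$ be given by Lemma \ref{lower} for $Y_\Sigma$, and put $K_1=K_0+\alpha B\in L$. Then
\[
\Sigma^{1/2}K_1\Sigma^{1/2}=I+\E Y_\Sigma^2+\alpha Y_\Sigma+\zeta\Lambda .
\]
Adding $\zeta\Lambda$ increases $\Phi$ by at most $\zeta\,\tr\Lambda$. Therefore
\[
\E[\Phi(K_1){\bf1}_\Omega]\le q-\Phi(\Sigma)+4\zeta r+o(r).
\]
Let $\Omega'$ be the part of $\Omega$ on which $\Phi(K_0\pm\alpha B)\le t$ for both signs. It is invariant under $Y\mapsto-Y$, and by Markov's inequality its probability is at least $1-C/T-o(1)$. In
\[
\<K_1-I,Y\>=\<K_0-I,Y\>+\alpha\|Y_\Sigma\|_F^2,
\]
the first term integrates to zero on $\Omega'$. Since $\E\|Y_\Sigma\|_F^4\le12q^2$, the second integrates to at least $2q-CT^{-1/2}r-o(r)$. Evaluating the maximum in $m_t$ at $K_1$ on $\Omega'$, and at $I$ elsewhere, we get
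\begin{equation}\label{low}
\E m_t(Y)\ge\Phi(\Sigma)+q-4\zeta r-CT^{-1/2}r-o(r).
\end{equation}
Subtract $\lambda$ times \eqref{low} from \eqref{up}, and use $\Phi(\Sigma)\ge0$ and $q\le r$. As $\zeta$ is arbitrary, the lemma follows.
\end{proof}

We can now finish the proof of the theorem. Fix $\lambda>1$ and $T\ge1$, put $t=Tr$, and take $Y$ from Lemma \ref{couple}. If $\Phi(\tilde K)\le t$, then by \eqref{near},
\begin{align*}
(\lambda-1)\Phi(\tilde K)&=\{\lambda\<\tilde K-I,Z\>-\Phi(\tilde K)\}-\lambda g(\tilde K)\\
&\le m_t(\lambda Z)-\lambda m_t(Z)+\lambda br\\
&\le m_t(\lambda Y)-\lambda m_t(Y)+\lambda br+\lambda\{h_t(Z-Y)+h_t(Y-Z)\}.
\end{align*}
By Lemmas \ref{couple} and \ref{mom}, there is an event of probability at least $1-C/T^2-o(1)$ on which $\Phi(\tilde K)\le t$ and the last term is at most a deterministic $o(r)$. By Lemma \ref{mom} and the Cauchy--Schwarz inequality, its complement contributes at most $Cr/T+o(r)$ to $\E\Phi(\tilde K)$. The variable $m_t(\lambda Y)-\lambda m_t(Y)$ is nonnegative everywhere, because $\Phi\ge0$. Lemma \ref{var} therefore gives
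\[
\limsup\frac{\E\Phi(\tilde K)}r\le\lambda+\frac{\lambda b}{\lambda-1}+\frac{C\lambda}{(\lambda-1)\sqrt T}+\frac CT .
\]
Let $T\to\infty$, and then let $\lambda$ decrease to $1+\sqrt b$. The bound becomes $(1+\sqrt b)^2$, which is 1 for $\hat K$ and $3+2\sqrt2$ for $\bar K$.\hfill$\square$

\section*{Appendix 2}
\subsection*{Proof of Proposition \ref{degen}}

We may assume that $I\in L$. The support function of the compact convex set ${\cal K}=\{K\in L:K\succeq0,\ \tr K=1\}$ is semialgebraic, so it is $C^2$ on a nonempty open subset of $L$. There its gradient $F(y)$ is the unique maximizer of $\<K,y\>$ over ${\cal K}$. Choose an open ball ${\cal O}$ in this subset on which both the matrix $F(y)$ and the derivative of $y\mapsto F(y)$ have constant rank. Fix $y_0\in{\cal O}$ and $F=F(y_0)$. Split matrices according to the range and the kernel of $F$, and let $L_0=\{A\in L:A_{22}=0\}$.

Suppose that $A\in L_0$ has $A_{12}=0$. Then $F\pm u(A-(\tr A)F)\in{\cal K}$ for small $u$, and uniqueness of the maximizer forces $A\in\R F$. This gives the dimension formula.

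Next, $F$ maximizes $\<K,y\>$ over ${\cal K}$ if and only if $y=uI-\pi W$ for some $u\in\R$ and some $W\succeq0$ supported on $\ker F$. These $y$ form a convex cone which spans $\R I\oplus(L\cap L_0^\perp)$. Its intersection with ${\cal O}$, which is the fibre of $y\mapsto F(y)$ through $y_0$, thus has dimension $d+1-\dim L_0$. By the constant rank theorem, the derivative at $y_0$ has rank $\dim L_0-1$. Its image lies in $L_0\cap I^\perp$, because $\tr F(y)=1$ and because $F(y)_{22}\succeq0$ vanishes at $y_0$. So the image is all of $L_0\cap I^\perp$.

Each $A\in L_0\cap I^\perp$ is therefore the derivative at $u=0$ of a curve $F_u$ in $L$ of constant rank with $F_0=F$. The Schur complement of $(F_u)_{11}$ vanishes, so
\[
A_{21}F_{11}^{-1}A_{12}=\lim_{u\to0}u^{-2}(F_u)_{22}\in L_1 .
\]
Since $L_0=\R F\oplus(L_0\cap I^\perp)$ and $F_{12}=0$, this holds for all $A\in L_0$. The property is unchanged by congruences which preserve the block form of $F$, and for $F_{11}=I_a$ it is the claim.\hfill$\square$

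\subsection*{Proof of Theorem \ref{lb}}

Let ${\cal R}(L)$ be the supremum of the Bayes risks of the compactly supported priors on $P_L$. It is invariant under congruence and is at most the minimax risk.

The Bayes risk of any proper prior is at most ${\cal R}(L)$. To see this, restrict the prior to compact sets increasing to $P_L$. For given data, the unnormalized posterior expected losses form an increasing sequence of continuous functions of $\tilde K$ with compact sublevel sets. Their minima increase to the infimum of the limit, and monotone convergence applies.

Put $m=\dim{\cal B}$ in Proposition \ref{degen}. By induction on $d$, it is enough to show that
\begin{equation}\label{step}
{\cal R}(L)\ge{\cal R}(L_1)+(m+1)\log(1+1/n),
\end{equation}
where ${\cal R}(L_1)=0$ if $a=p$.

\medskip
{\it Passing to the limit model.} Let
\[
L'=\left\{\begin{pmatrix}vI_a&B\\B^T&A_1\end{pmatrix}:v\in\R,\ B\in{\cal B},\ A_1\in L_1\right\}.
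\]
Choose linear lifts $B\mapsto B^\sharp\in L_0$ and $A_1\mapsto A_1^\sharp\in L$, and let $J_u=\mathrm{diag}(uI_a,I)$. As $u\to0$, the element $J_u(u^{-2}vF+u^{-1}B^\sharp+A_1^\sharp)J_u$ of $J_uLJ_u$ tends to the matrix above, uniformly on compact sets. The Bayes risk of a compactly supported prior is $\E[\log\det\E(K^{-1}\mid X)+\log\det K]$. By dominated convergence it is continuous under this approximation. Hence ${\cal R}(L)\ge{\cal R}(L')$.

\medskip
{\it The regression.} Put $\beta=-B/v$ and $K_1=A_1-v\beta^T\beta$. By Proposition \ref{degen}, as $K$ ranges over $P_{L'}$, the triple $(v,\beta,K_1)$ ranges over the product $(0,\infty)\times{\cal B}\times P_{L_1}$. An observation is a pair $(y,x)$ with $x\sim N(0,K_1^{-1})$ and $y\mid x\sim N(\beta x,v^{-1}I_a)$. Any $\tilde K\succ0$ similarly has a marginal precision $\tilde K_1$, a regression matrix $\tilde\beta$ and a residual precision $\tilde\Omega$. In these terms,
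\[
\ell(\tilde K,K)=\ell(\tilde K_1,K_1)+\Big\{\big\<\tilde\Omega,\ v^{-1}I_a+(\tilde\beta-\beta)K_1^{-1}(\tilde\beta-\beta)^T\big\>-\log\det(\tilde\Omega/v)-a\Big\}.
\]

Give $K_1$ any compactly supported prior. Independently, let $v\sim\chi^2_1$ and $\beta\mid v\sim N(0,(\tau v)^{-1}\mathrm{Id})$ on ${\cal B}$, where $\tau>0$. The $y_i$ carry no information on $K_1$ given the $x_i$. So the first term contributes at least the Bayes risk of the chosen prior in the model $L_1$. For the second term we may reveal $K_1$ to the statistician.

Let $B_1,\ldots,B_m$ be an orthonormal basis of ${\cal B}$. Put $U(x)=[B_1x,\ldots,B_mx]$ and $G_n=\sum_{i\le n}U(x_i)^TU(x_i)$. A posteriori, $v$ is a multiple of a $\chi^2_\nu$ variable with $\nu=na+1$. Given $v$, the coefficient $\beta$ has covariance $v^{-1}(\tau I+G_n)^{-1}$ and a mean which does not depend on $v$. The smallest posterior expectation of the second term is therefore
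\begin{equation}\label{post}
a\{\log\E(1/\chi^2_\nu)+\E\log\chi^2_\nu\}+\log\det\big\{I_a+\E_x\,U(x)(\tau I+G_n)^{-1}U(x)^T\big\},
\end{equation}
where $x$ is a new observation from $N(0,K_1^{-1})$.

The first part of \eqref{post} is infinite if $\nu=2$. Otherwise the digamma inequality $\psi(z)>\log(z-1/2)$ shows that it is at least
\[
a\log\frac{\nu-1}{\nu-2}\ge\frac a{\nu-1}=\frac1n\ge\log\Big(1+\frac1n\Big).
\]

By concavity of $\log\det$ and Sylvester's identity, the expectation of the second part given $K_1$ is at least $f_{n+1}-f_n$, where $f_j=\E[\log\det(\tau I+G_j)\mid K_1]$. We now let $\tau\to0$. Since $\det G_n$ is a polynomial in the data, there are two cases.

If $G_n$ is almost surely nonsingular, then $\log\det G_n$ is integrable, and $f_{n+1}-f_n$ tends to $\E\log\det G_{n+1}-\E\log\det G_n$. The matrix $G_{n+1}$ is $(n+1)/n$ times the average of the $n+1$ sums obtained by leaving out one observation. By concavity the limit is at least $m\log(1+1/n)$.

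If $G_n$ is always singular, then $f_n\to-\infty$. On the other hand $G_{n+p}$ is almost surely nonsingular, so $f_{n+p}$ stays bounded below. The increments $f_{j+1}-f_j$ decrease with $j$, so $f_{n+1}-f_n\ge(f_{n+p}-f_n)/p\to\infty$.

Integrate over $K_1$ using Fatou's lemma, and take the supremum over its prior. This gives \eqref{step}.\hfill$\square$

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps. {\it Discrete Comput. Geom.} 13.
\item Benz\'ecri, J.-P. (1960). Sur les vari\'et\'es localement affines et localement projectives. {\it Bull. Soc. Math. France} 88.
\item Bernstein, D. I., Gortler, S. J. and Theran, L. (2023). Maximum likelihood thresholds of generic linear concentration models. arXiv:2305.06280.
\item Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. {\it J. Funct. Anal.} 163.
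\item Chojecki, A., Graczyk, P., Ishi, H. and Ko{\l}odziejek, B. (2026). A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945.
\item Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. {\it Electron. J. Stat.} 14.
\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. {\it Ann. Statist.} 7.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. {\it Ann. Probab.} 48.
\item Fradelizi, M. (1997). Sections of convex bodies through their centroid. {\it Arch. Math.} 69.
\item Graczyk, P., Ishi, H., Ko{\l}odziejek, B. and Massam, H. (2022). Model selection in the space of Gaussian models invariant by symmetry. {\it Ann. Statist.} 50.
\item H{\o}jsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. {\it J. R. Stat. Soc. B} 70.
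\item Ishi, H. (2016). Explicit formula of Koszul--Vinberg characteristic functions for a wide class of regular convex cones. {\it Entropy} 18.
\item James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp.} 1.
\item Lenkoski, A. and Dobra, A. (2011). Computational aspects related to inference in Gaussian graphical models with the $G$-Wishart prior. {\it J. Comput. Graph. Statist.} 20.
\item Massam, H., Li, Q. and Gao, X. (2015). Bayesian precision matrix estimation for graphical Gaussian models with edge and vertex symmetries. arXiv:1506.04347.
\item Ostrovskii, D. M. and Bach, F. (2021). Finite-sample analysis of $M$-estimators using self-concordance. {\it Electron. J. Stat.} 15.
\item Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. {\it Math. Oper. Res.} 23.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. {\it Ann. Statist.} 16.
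\item Rudelson, M. (1999). Random vectors in the isotropic position. {\it J. Funct. Anal.} 164.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.} 6.
\item Tropp, J. A. (2018). Second-order matrix concentration inequalities. {\it Appl. Comput. Harmon. Anal.} 44.
\item Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. {\it Ann. Statist.} 40.
\item Vershynin, R. (2018). {\it High-Dimensional Probability.} Cambridge University Press.
\end{list}

\end{document}
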